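# A Memory Threshold for Deterministic Coordinate-Free Methods in Distributed Asymptotic Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The adaptive projected subgradient method and its gossip versions asymptotically minimize sequences of convex functions that share a minimizer. Convergence of their estimates is proved under an additional interior-point assumption. We ask whether any method of comparable complexity can do without it. We consider all deterministic coordinate-free methods in $\mathbb R^M$. Such a method stores $q$ vectors and unlimited scalar data, and it handles vectors through inner products and linear combinations. If $q\le M-3$, every such method whose errors vanish on all consistent sequences of linear equations has nonconvergent estimates on one of them. It also has unbounded estimates under some arbitrarily small, vanishing noise. Furthermore, no method with $q\le M-3$ guarantees asymptotic minimization when the minimum values are unknown and time-varying. All three obstructions disappear at $q=M$. For convergence in a network, what counts is the total memory. Suppose that $N$ agents store $q$ vectors each and that minimum values are known. If $Nq\le M-3$, asymptotic minimization with convergent estimates cannot be guaranteed on any deterministic network. If $N(q-1)\ge M$, a modified broadcast adaptive subgradient method achieves it almost surely, under standard Lipschitz and mixing conditions and without an interior point.**

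***Index Terms*—Adaptive projected subgradient method, convergence of estimates, gossip algorithms, limited memory, lower bounds, parameter drift.**

## I. Introduction

Many online estimation tasks produce a sequence of convex cost functions, each of which is minimized by the parameter of interest. The adaptive projected subgradient method (APSM) [2], which descends from Polyak's algorithm [3], drives these costs to their minimum values while storing a single vector. Cavalcante, Rogers, Jennings, and Yamada [1] extended it to agents that communicate by random broadcasts. They stressed that vanishing costs are not enough: the estimates should also settle on a point.

Their theorem obtains convergence from an interior point of the solution set.¹ For a single agent, an interior point relative to a hyperplane suffices [4, Theorem 18]. The argument behind these results stops there, because a Fejér monotone sequence with vanishing increments can circle a set of codimension two forever [5, Example 2.10]. Two independent linear equations already violate the assumption.

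Least-squares methods, which store a matrix, converge on noise-free linear data without any excitation condition [6]. Between one vector and a full matrix lies a large design space of momentum terms, sliding windows, anchors, averages, and low-rank approximations. It is natural to look there for a method that always converges. One might also hope to cure two other weaknesses: the APSM needs the minimum values of the costs, and gradient-type filters can drift under small noise [7].

We prove that these hopes fail for every deterministic coordinate-free method that stores at most $M-3$ vectors of $\mathbb R^M$. The method may keep unlimited scalar information and may choose what to store by any rule. The bound is sharp up to two vectors. We then show that cooperation can replace local memory. If the agents jointly hold a spanning set of reference vectors, a small hysteresis correction makes the algorithm in [1] converge almost surely, with no additional communication.

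Earlier memory lower bounds count bits and concern the space or the number of queries needed to reach a given accuracy [8]–[11]. They do not exclude convergence. The closest work in spirit is that of Kuruzov, Dorofeev, and Gasnikov [12], who prove fixed-dimension rate bounds for subspace methods whose memory weights are set in advance. Here the memory adapts arbitrarily, and convergence itself fails.

Several ingredients have precedents. Rotation invariance is a known source of lower bounds in learning [13], and presenting directions orthogonal to a method's information goes back to [14]. Lemma 1 resembles the dimension reduction used for chasing subspaces in [15]. The hysteresis correction adapts Doob's upcrossing argument [16]. The main new step is the analysis of finite-length paths through the stored subspaces (Lemmas 2–4).

Section II defines the model. Section III states the lower bound and presents the algorithm. Section IV applies both to adaptive filters and networks. Proofs are in the appendices.

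¹As printed, [1, Theorem 2, part 4] assumes that the stacked solution set lies in no hyperplane of $\mathbb R^{MN}$. That set lies in the consensus subspace, so the condition cannot hold for $N\ge2$. We read it as asking for an interior point of the solution set in $\mathbb R^M$.

## II. Preliminaries

### A. Notation

We write $P_C$ for the metric projection onto a closed convex set $C$ and $d(x,C)$ for the distance to $C$. The standard basis of $\ell^2$ is $e_0,e_1,\dots$. Time is indexed by $i=0,1,\dots$. For $N$ agents with estimates $h_k[i]\in\mathbb R^M$, the stacked vector is $\psi[i]\in\mathbb R^{MN}$. The orthogonal projection onto the consensus subspace $\{h_1=\dots=h_N\}$ is denoted by $J$.

### B. Problem Formulation

At time $i$, agent $k$ holds $h_k[i]$ and then observes a convex function $\Theta_k[i]:\mathbb R^M\to[0,\infty)$. Some point $u$ minimizes all these functions; in the terminology of [1], they are spatially and temporally related. *Asymptotic minimization* means that $\Theta_k[i](h_k[i])-\min\Theta_k[i]\to0$ for every $k$. We ask in addition that the estimates converge to a common point.

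For the lower bound, we regard the whole network as one processor.

*Definition 1 (Coordinate-free method):* A *$q$-vector method* stores the columns of a matrix $R[i]\in\mathbb R^{M\times q}$, where $R[0]$ is fixed and arbitrary. At time $i$ it outputs
$$h[i]=R[i]\,\gamma[i],$$
receives a datum $(a[i],y[i])\in\mathbb R^M\times\mathbb R$, and sets
$$R[i+1]=\big[\,R[i]\ \ a[i]\,\big]\,C[i].$$
The coefficient arrays $\gamma[i]$ and $C[i]$ are arbitrary deterministic functions of the *record*. The record consists of all numbers $y[n]$ and all Gram matrices of $[R[n]\ a[n]]$ observed so far.

No continuity, monotonicity, or limit on computation is imposed. The definition covers every deterministic rule that commutes with orthogonal maps and whose state consists of $q$ vectors and invariant data. Indeed, the output vectors of such a rule lie in the span of its input vectors, and a Gram matrix determines the input vectors up to an orthogonal map.

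We put
$$V[i]:=\operatorname{range}R[i],\qquad U[i]:=V[i]+\mathbb R\,a[i],$$
so that $h[i]\in V[i]$ and $V[i+1]\subset U[i]$.

*Definition 2 (Exactness):* Data are *consistent* if $\|a[i]\|=1$ and $y[i]=\langle a[i],u\rangle$ for some $u$ and all $i$. A method is *exact* if $\langle a[i],h[i]\rangle-y[i]\to0$ on all consistent data.

Thus exactness is asymptotic minimization of the functions
$$\Theta[i](h)=|\langle a[i],h\rangle-y[i]|,\tag{1}$$
each of which is revealed completely. The normalized least-mean-square (NLMS) algorithm is an exact method with $q=1$.

## III. The Memory Threshold and the Proposed Algorithm

### A. The Threshold

A $q$-vector method can be run in any real Hilbert space that contains a copy of $V[0]$. (Its rule is extended arbitrarily to any record on which it is undefined.) The next lemma transfers such a run back to $\mathbb R^M$ while prescribing $p$ of its coordinates.

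*Lemma 1 (Folding):* Run a $q$-vector method in a Hilbert space on data $(a[i],y[i])$. Let $T$ be a linear map from $\operatorname{span}\bigcup_iU[i]$ to $\mathbb R^p$ that vanishes on $V[0]$ and satisfies
$$\|Tx\|\le\|x\|\quad\text{for every } i \text{ and every } x\in U[i].$$
If $M\ge q+1+p$, there are a matrix $W\in\mathbb R^{M\times p}$ with orthonormal columns and linear isometries $Q[i]:U[i]\to\mathbb R^M$ such that:

1) $W^TQ[i]=T$ on $U[i]$;
2) the run in $\mathbb R^M$ on the data $(Q[i]a[i],y[i])$ has estimates $Q[i]h[i]$.

*Proof:* See Appendix I. ∎

The map $T$ need not be bounded on its whole domain. This freedom allows many mutually orthogonal displacements to be aligned along one coordinate of $\mathbb R^M$.

*Theorem 1 (Obstructions below the threshold):* Consider any $q$-vector method in $\mathbb R^M$ with $q\le M-3$.

1) *(Nonconvergence):* If the method is exact, there are consistent data on which $h[i]$ does not converge.

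2) *(Drift):* If the method is exact, then for every $\sigma>0$ there are data with $\|a[i]\|=1$, $|y[i]|\le\sigma$, and $y[i]\to0$ on which $\sup_i\|h[i]\|=\infty$. These data are measurements of $u=0$ with small, vanishing noise.

3) *(Unknown minimum values):* Suppose that the datum consists of the gradient and the value of the current function at $h[i]$. There are unit vectors $u$, $a[i]$ and numbers $b[i]\in[0,1]$ such that each function
$$\Theta[i](h)=|\langle a[i],h-u\rangle|+b[i]$$
is differentiable at $h[i]$, and
$$\limsup_{i\to\infty}\big(\Theta[i](h[i])-\min\Theta[i]\big)\ge\tfrac14 .$$

*Proof:* See Appendix II. ∎

*Proposition 1 (Sharpness):* Let $q=M$.

1) There is an exact method whose estimate changes at most $M$ times on any data.
2) There is a method that uses only subgradients, has convergent estimates, and asymptotically minimizes every sequence of convex functions with a common minimizer and a common Lipschitz constant.

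*Proof:* See Appendix III. ∎

Part 1 is the classical orthogonalized projection algorithm [6]. Part 2 uses the unlimited scalar memory of Definition 1 and is included only to locate the threshold. For efficient methods that use only subgradient directions, given a bound on the minimizer, see [18].

*Remark 1 (On Theorem 1):*

1) The bad data depend on the method. So does the amplitude of the oscillation in part 1, which may be small.
2) Parts 2 and 3 need only $q\le M-2$.
3) The proof applies unchanged when $\mathbb R^M$ is replaced by an infinite-dimensional Hilbert space. There, no exact method with finite $q$ guarantees even weak convergence.

### B. Proposed Algorithm

We now return to the network. Minimum values are assumed known and are normalized to zero. Let $\mathcal F[i]$ be a filtration. The functions, subgradients, and step sizes at time $i$ are $\mathcal F[i]$-measurable, and the mixing matrix $P[i]\in\mathbb R^{MN\times MN}$ is $\mathcal F[i+1]$-measurable. We assume the following.

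- **A1.** A deterministic point $u$ satisfies $\Theta_k[i](u)=0$ for all $k$ and $i$. On each bounded set, the functions have a common Lipschitz constant.
- **A2.** The step sizes satisfy $\mu_k[i]\in[\epsilon_1,2-\epsilon_1]$ for some $\epsilon_1\in(0,1]$.
- **A3.** For all $i$, $P[i]J=J$ and $\|E[P[i]^TP[i]\mid\mathcal F[i]]\|_2\le1$.
- **A4.** For some $\epsilon\in(0,1)$, the bound $\|E[P[i]^T(I-J)P[i]\mid\mathcal F[i]]\|_2\le1-\epsilon$ holds on an infinite deterministic set of times with bounded gaps.

A3 and A4 are the mixing conditions of [1], conditioned on the whole past.

Each agent holds a finite, possibly empty, list of fixed unit *reference vectors*. An agent with a nonempty list enumerates all triples $(w_n,\tau_n,\rho_n)$, $n=1,2,\dots$, in which $w_n$ is one of its references, $\tau_n$ is rational, and $\rho_n$ is a positive rational. We call these triples *relays*. Relay $n$ has a bit $s_n$, initially zero, and a correction size
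$$\eta_n:=\min\Big\{\rho_n,\ \frac{\eta\,2^{-n}}{1+|\tau_n|}\Big\},$$
where $\eta>0$ is arbitrary.

*Algorithm 1:* Start from any deterministic $\psi[0]$. At time $i$:

1) Each agent takes $g\in\partial\Theta_k[i](h_k[i])$ and sets
$$h_k'[i]=h_k[i]-\mu_k[i]\,\frac{\Theta_k[i](h_k[i])}{\|g\|^2}\,g,$$
or $h'_k[i]=h_k[i]$ if $g=0$.

2) Each agent that has relays inspects relay $n$, where $2^{n-1}$ is the largest power of two dividing $i+1$.
   - If $s_n=0$ and $\langle w_n,h_k'[i]\rangle\ge\tau_n+\rho_n$, it sets $s_n=1$ and $h_k''[i]=h_k'[i]-\eta_nw_n$.
   - If instead $s_n=1$ and $\langle w_n,h_k'[i]\rangle\le\tau_n-\rho_n$, it sets $s_n=0$ and $h_k''[i]=h_k'[i]+\eta_nw_n$.

   In every other case, $h_k''[i]=h_k'[i]$.

3) The agents mix their vectors: $\psi[i+1]=P[i]\psi''[i]$.

Without step 2, this is the method in [1]. The added step costs one inner product and at most one vector addition. By time $i$, an agent has used at most $1+\log_2(i+1)$ relay bits.

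*Theorem 2 (Convergence without an interior point):* Assume A1–A4, and suppose that the references of all agents together span $\mathbb R^M$. Then Algorithm 1 satisfies the following.

1) *(Mean square bound):* If $\psi^\star$ is the stack of $N$ copies of $u$, then
$$E\|\psi[i]-\psi^\star\|^2\le\|\psi[0]-\psi^\star\|^2+2N\eta(1+\|u\|).$$
2) *(Asymptotic minimization):* Almost surely, $\Theta_k[i](h_k[i])\to0$ for every $k$.
3) *(Convergence and consensus):* Almost surely, all sequences $h_k[i]$ converge to one point $\hat h$, and $\Theta_k[i](\hat h)\to0$ for every $k$.

*Proof:* See Appendix IV. ∎

*Remark 2 (The role of symmetry):* An agent that may read and modify individual coordinates can take the coordinate axes as references without storing them. One vector and $O(\log i)$ further bits then give convergence. Hence the coordinate-free restriction in part 1 of Theorem 1 cannot be removed: the obstruction comes from symmetry and limited memory together.

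## IV. Possible Applications

### A. Adaptive Filtering

Definition 1 includes NLMS, the affine projection algorithm, and the parallel projection filters of [1, Section IV-B]. A window of $r$ regressors needs at most $r+1$ vectors. It also includes deterministic variants with momentum, leakage, anchoring, iterate averaging, limited-memory quasi-Newton updates, or adaptive low-rank covariance approximations. Step sizes and restarts may depend on the entire record.

For any of these filters with $q\le M-3$, Theorem 1 leaves two possibilities. Either the filter fails to remove the error on some noise-free data, or it suffers from both nonconvergence and drift.

This accounts for a feature of the standard remedies for drift. Leakage, dead zones, and projection onto a prescribed ball all give up exactness on some consistent data. Within this class of filters, every remedy must do so.

These statements concern arbitrary unit regressors. They do not address regressors with a prescribed structure, such as a tapped delay line.

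### B. Cooperation as a Substitute for Memory

Suppose that each of $N$ agents stores $q$ vectors and exchanges vectors and scalars over links without delay. Each agent forms linear combinations with coefficients that are deterministic functions of the inner products and scalars it has seen. Say that the network *solves the problem* if it achieves asymptotic minimization and convergence to a common point for every deterministic sequence of functions satisfying A1.

*Corollary 1:*

1) If $Nq\le M-3$, no such network solves the problem under any deterministic link schedule, even with all-to-all communication at every step.
2) If $N(q-1)\ge M$, Algorithm 1 solves it under every deterministic schedule whose mixing matrices have scalar blocks and satisfy A3 and A4.

*Proof:* For part 1, give every agent the function (1). Each subgradient is then a multiple of $a[i]$ determined by the record. The network is therefore an $Nq$-vector method with output $h_1[i]$, and Theorem 1 applies.

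For part 2, distribute an orthonormal basis of $\mathbb R^M$ among the agents, with at most $q-1$ vectors each, and apply Theorem 2. ∎

For $M\ge5$, an isolated agent with two vectors cannot solve the problem, whereas $M$ such agents can solve it together. Theorem 2 also covers the random broadcast gossip of [17], used in [1]. The environmental modeling network in [1] has $N=M=16$. Under A1–A4, one reference vector per agent therefore suffices for almost sure convergence.

## V. Conclusion

Among deterministic coordinate-free methods, convergence without an interior point requires essentially a full basis of stored vectors. The same is true of exactness without drift, and of asymptotic minimization with unknown time-varying minimum values. For convergence, the basis can be spread over a gossip network at no cost in communication.

Two questions are left open. Part 1 of Theorem 1 does not decide the cases $q=M-2$ and $q=M-1$. We also prove no lower bound for randomized methods or random links when the data cannot anticipate the randomness.

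## Appendix I
## Proof of Lemma 1

Choose $W$ with orthonormal columns orthogonal to $V[0]\subset\mathbb R^M$. Let $E$ be the orthogonal complement of its range. Then $V[0]\subset E$ and $\dim E\ge q+1$. The form
$$B(x,x'):=\langle x,x'\rangle-\langle Tx,Tx'\rangle$$
is positive semidefinite on each $U[i]$.

We construct linear maps $S[i]:U[i]\to E$ with $\langle S[i]x,S[i]x'\rangle=B(x,x')$. We require that $S[0]$ be the identity on $V[0]$ and that $S[i]=S[i-1]$ on $V[i]$ for $i\ge1$.

Since $\dim U[i]\le\dim E$, some map $S:U[i]\to E$ represents $B$. On $V[i]$, both $S$ and the prescribed map represent $B$, so they differ by an orthogonal transformation of $E$. Composing $S$ with that transformation gives $S[i]$.

Put $Q[i]:=S[i]+WT$. This is an isometry on $U[i]$, and $W^TQ[i]=T$. It agrees with $Q[i-1]$ on $V[i]$, and $Q[0]$ fixes $V[0]$.

Suppose that the two runs have the same record before time $i$ and that the run in $\mathbb R^M$ stores $Q[i]R[i]$. This holds for $i=0$. Both runs then use the same $\gamma[i]$, so the estimate in $\mathbb R^M$ is $Q[i]h[i]$. They observe the same scalar and the same Gram matrix, so they use the same $C[i]$. The new stored matrix in $\mathbb R^M$ is $Q[i]R[i+1]=Q[i+1]R[i+1]$, which completes the induction. ∎

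## Appendix II
## Proof of Theorem 1

We run the method in $\mathcal H:=V[0]\oplus\ell^2$. Any real sequence $c$ defines a linear functional
$$c(x):=\sum_nc_n\langle x,e_n\rangle$$
on the algebraic span of $V[0]$ and the vectors $e_n$. The sum is finite, and the functional vanishes on $V[0]$.

An exact method remains exact in $\mathcal H$ for data consistent with some $u\in\ell^2$. To see this, apply Lemma 1 with $p=1$ and $T=\langle u,\cdot\rangle/(1+\|u\|)$. The folded data are consistent with $(1+\|u\|)W$ and produce the same errors.

***Proof of Part 1:*** We first make the estimates follow a prescribed sequence of orthogonal displacements in $\mathcal H$. We then choose the displacements so that some folding of the run oscillates.

Fix $\alpha\in\ell^2$. The run is divided into stages $j=0,1,\dots$. Stage $j$ starts at time $i_j$, with $i_0=0$. Put
$$V_j:=V[i_j],\quad x_j:=h[i_j],\quad U_j:=V_j\oplus\mathbb Re_j,\quad t_j:=P_{U_j}\alpha .$$
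Inductively, $V_j\subset V[0]\oplus\operatorname{span}\{e_n:n<j\}$, so the sum defining $U_j$ is orthogonal.

Form an orthonormal basis of $U_j$ by applying Gram–Schmidt to the stored vectors and $e_j$. At each time $i$ of the stage, present the first basis vector $a$ that maximizes $|\langle a,h[i]-t_j\rangle|$, together with
$$y=\langle a,t_j\rangle=\langle a,\alpha\rangle .$$
The stored vectors remain in $U_j$. Let $i_{j+1}$ be the first $i>i_j$ with $\|h[i]-t_j\|\le2^{-j}$. This time is finite. Otherwise the data would form an infinite consistent sequence, and exactness would give $h[i]\to t_j$.

We have $V_{j+1}\subset U_j$, and $V_{j+1}$ depends only on $\alpha_0,\dots,\alpha_j$. The same holds for
$$d_j:=t_j-P_{V_{j+1}}t_j,\qquad \|d_j\|\le\|t_j-x_{j+1}\|\le2^{-j}.$$
Moreover, $t_0=\alpha_0e_0$ and $t_{j+1}=t_j-d_j+\alpha_{j+1}e_{j+1}$. Hence
$$x_j\to t(\alpha):=\alpha-\sum_jd_j .$$
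If $\alpha$ and $\alpha'$ agree in all coordinates $j<n$, then
$$\|t(\alpha')-t(\alpha)-(\alpha'-\alpha)\|\le2^{2-n}.\tag{2}$$

A *path* on an interval of indices is a sequence with $z_j\in V_j$. Its *length* is $\sum_j\|z_{j+1}-z_j\|$. Let $L(\alpha)$ be the set of limits of infinite paths of finite length. The starting index is immaterial, because a path can be extended backward by zeros.

The set $L(\alpha)$ is a linear subspace. Its dimension is at most $q$, since paths with linearly independent limits are linearly independent in $V_j$ for large $j$.

*Lemma 2:* Fix $\alpha$ and $m$. For all sufficiently large $n$, every path on $[m,n]$ of length $\ell$ satisfies
$$d(z_j,L(\alpha))\le3\ell\qquad(m\le j\le n).$$

*Proof:* Write $L=L(\alpha)$. For $z\in V_m$, let $\nu_n(z)$ be the least length of a path on $[m,n]$ that starts at $z$. Each $\nu_n$ is a seminorm on the finite-dimensional space $V_m$, and $\nu_n\le\nu_{n+1}$.

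We claim that $\sup_n\nu_n(z)\ge d(z,L)$. If the supremum is finite, the optimal paths are uniformly bounded. A diagonal subsequence gives an infinite path from $z$ whose length is at most the supremum. Its limit belongs to $L$, which proves the claim.

The common kernel $K$ of the seminorms is therefore contained in $L$. On the unit sphere of $V_m\cap K^\perp$, the supremum is positive and at least $d(z,L)$. The increasing open sets $\{z:2\nu_n(z)>d(z,L)\}$ thus cover this compact sphere, so one of them covers it.

Both $\nu_n$ and $d(\cdot,L)$ are homogeneous and invariant under translation by $K$. Hence $d(z,L)\le2\nu_n(z)$ on all of $V_m$ for large $n$. Finally,
$$d(z_j,L)\le d(z_m,L)+\ell\le3\ell .\qquad∎$$

*Lemma 3:* There is $\alpha\in\ell^2$ with $t(\alpha)\notin L(\alpha)$.

*Proof:* Suppose that $t(\alpha)\in L(\alpha)$ for every $\alpha$. For $\beta\in\ell^2$, $n\ge0$, and $r>0$, define the *cell*
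$$\mathcal B(\beta,n,r):=\{\alpha:\ \alpha_j=\beta_j\text{ for }j\le n,\ \|\alpha-\beta\|<r\}.$$
Choose a cell $\mathcal B_0$ that maximizes the integer $\min_{\alpha\in\mathcal B}\dim L(\alpha)$, and let $\kappa\le q$ be the maximum. Then every point of $\mathcal B_0$ has $\dim L\ge\kappa$, and every cell inside $\mathcal B_0$ contains a point with $\dim L=\kappa$.

Take $\alpha^1\in\mathcal B_0$ with $\dim L(\alpha^1)=\kappa$. Choose $n_0$ and $r$ so that $\mathcal B(\alpha^1,n_0,3r)\subset\mathcal B_0$.

Given $\alpha^s$ and $n_{s-1}$, put $L_s:=L(\alpha^s)$. Choose $n_s>n_{s-1}$ so large that

- Lemma 2 holds for $\alpha^s$ on $[n_{s-1},n_s]$;
- $d(e_{n_s},L_s)\ge1/2$, which is possible because $L_s$ is finite-dimensional.

Then choose
$$\alpha^{s+1}\in\mathcal B\Big(\alpha^s+\frac rs\,e_{n_s},\ n_s,\ r2^{-s}\Big)\quad\text{with}\quad\dim L(\alpha^{s+1})=\kappa .$$
This cell lies in $\mathcal B_0$. Indeed, its points agree with $\alpha^1$ up to index $n_0$, and by orthogonality of the $e_{n_s}$ their distance from $\alpha^1$ is at most $r(\pi/\sqrt6+1)<3r$.

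For the same reasons, $\alpha^s$ converges in $\ell^2$ to some $\alpha\in\mathcal B_0$. This limit agrees with $\alpha^s$ in all coordinates $j<n_s$. Therefore $\alpha$ and $\alpha^s$ generate the same spaces $V_j$ for $j\le n_s$.

By (2) and $t(\alpha^s)\in L_s$,
$$d\big(t(\alpha^{s+1}),L_s\big)\ge\frac r{2s}-r2^{-s}-2^{2-n_s}.$$
Since $n_s\ge s$, it follows that
$$\sum_sd\big(t(\alpha^{s+1}),L_s\big)=\infty.\tag{3}$$
If $\kappa=0$, all $t(\alpha^s)$ vanish, which contradicts (3).

If $\kappa\ge1$, take finite-length paths $z^1,\dots,z^\kappa$ for $\alpha$ with linearly independent limits. Put $p^l_s:=P_{L_s}z^l_{n_s}$. On $[n_{s-1},n_s]$, each $z^l$ is also a path for $\alpha^s$. Lemma 2 bounds $\|p^l_s-z^l_{n_s}\|$ by three times the length of that piece. These lengths are summable, so
$$\sum_s\|p^l_{s+1}-p^l_s\|<\infty,$$
and $p^l_s$ has the same limit as $z^l$.

Because $\dim L_s=\kappa$, the vectors $p^1_s,\dots,p^\kappa_s$ form a basis of $L_s$ for large $s$. Their Gram matrices converge to an invertible matrix. The bounded vectors $t(\alpha^{s+1})\in L_{s+1}$ thus have bounded coefficients in the bases $(p^l_{s+1})_l$. Replacing each $p^l_{s+1}$ by $p^l_s$ gives, for some constant $A$ and all large $s$,
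$$d\big(t(\alpha^{s+1}),L_s\big)\le A\sum_l\|p^l_{s+1}-p^l_s\|.$$
This again contradicts (3). ∎

*Lemma 4:* If $t(\alpha)\notin L(\alpha)$, there is a real sequence $c$ such that $|c(x)|\le\|x\|$ on every $U_j$ and the sequence $c(x_j)$ does not converge.

*Proof:* Write $L=L(\alpha)$ and $\delta:=d(t(\alpha),L)>0$. Take any $m$ such that $d(x_j,L)\ge\delta/2$ for all $j\ge m$. Choose $m<l<n$ so that Lemma 2 holds on both $[m,l]$ and $[l,n]$.

Give $X:=U_m\times\dots\times U_{n-1}$ the norm equal to the sum of the component norms. The increment sequences $(z_{j+1}-z_j)_{m\le j<n}$ of paths on $[m,n]$ form a subspace $Y\subset X$. Let $\xi\in X$ have $x_l$ in position $l$ and zeros elsewhere.

The distance from $\xi$ to the increment sequence of a path $z$ equals the total length of the two paths
$$(z_m,\dots,z_l)\qquad\text{and}\qquad(z_l+x_l,\ z_{l+1},\dots,z_n).$$
By Lemma 2, this total is at least
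$$\tfrac13\big(d(z_l,L)+d(z_l+x_l,L)\big)\ge\tfrac13\,d(x_l,L)\ge\delta/6 .$$

The Hahn–Banach theorem now gives linear functionals $f_j$ on $U_j$, $m\le j<n$, each of norm at most one, such that $f_l(x_l)\ge\delta/6$ and
$$\sum_{j=m}^{n-1}f_j(z_{j+1}-z_j)=0\quad\text{for every path } z.$$
Varying one $z_j$ at a time shows that
$$f_m|_{V_m}=0,\qquad f_{j-1}|_{V_j}=f_j|_{V_j}\ \ (m<j<n),\qquad f_{n-1}|_{V_n}=0.$$

Repeat the construction with $n$ as the new $m$, and continue indefinitely. Set $f_j=0$ before the first interval. Then $f_0$ vanishes on $V_0$, and $f_{j-1}=f_j$ on $V_j$ for all $j\ge1$.

Define $c_j:=f_j(e_j)$. Since $U_j=V_j\oplus\mathbb Re_j$ and $V_j\subset U_{j-1}$, induction gives $c=f_j$ on $U_j$. Consequently, $c(x_m)=0$ at the start of each interval, while $c(x_l)\ge\delta/6$ inside it. ∎

To finish part 1, take $\alpha$ from Lemma 3 and $c$ from Lemma 4. Define
$$Tx:=\frac1{\sqrt2}\Big(\frac{\langle\alpha,x\rangle}{1+\|\alpha\|},\ c(x)\Big).$$
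This map vanishes on $V[0]$ and has norm at most one on each $U_j$. During stage $j$ we have $U[i]\subset U_j$, so Lemma 1 applies with $p=2$.

Write $W=[w_1\ w_2]$. The folded data are consistent with $u=\sqrt2\,(1+\|\alpha\|)\,w_1$. The inner product of $w_2$ with the folded estimate at time $i_j$ is $c(x_j)/\sqrt2$, which does not converge.

***Proof of Part 2:*** For $j\ge1$, put
$$u_j:=e_1+\dots+e_j,\qquad E_j:=V[0]\oplus\operatorname{span}\{e_0,\dots,e_j\}.$$
The unit vectors $a\in E_j$ with $|\langle a,u_j\rangle|<\sigma/j$ form a relatively open subset of the sphere that contains $e_0$. They therefore include a basis of $E_j$.

In stage $j$, repeatedly present the member $a$ of this basis that maximizes $|\langle a,h[i]-u_j\rangle|$, with $y=\langle a,u_j\rangle$. End the stage, after at least one step, when $\|h[i]-u_j\|\le1$. All data up to and including stage $j$ are consistent with $u_j$, and $h[i]\in E_j$. By exactness, the stage ends.

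The complete run satisfies $|y[i]|\le\sigma$ and $y[i]\to0$. At the end of stage $j$, the estimate has norm at least $\sqrt j-1$. Lemma 1 with $p=1$ and $T=0$ transfers the run to $\mathbb R^M$ and preserves these properties.

***Proof of Part 3:*** Present the data $(e_i,1)$, $i=0,1,\dots$. Then $e_i\perp V[i]$.

For $i>n$, the quantity $\|P_{V[i]}e_n\|$ is nonincreasing in $i$, because $V[i+1]\subset V[i]\oplus\mathbb Re_i$ and $e_i\perp e_n$. Call its limit $\theta_n$. Since $\sum_n\|P_{V[i]}e_n\|^2\le q$ for every $i$, we have $\sum_n\theta_n^2\le q$. Thus $\theta_n\to0$, and we can choose $n_1<n_2<\cdots$ such that
$$\|P_{V[i]}e_{n_s}\|\le2^{-s}\quad\text{for all }i\ge n_{s+1}.$$

Let $c_n:=2^{-n}+1$ if $n\in\{n_1,n_2,\dots\}$, and $c_n:=2^{-n}$ otherwise. We bound the norm of $c$ on $U[i]$. The sequence $(2^{-n})$ contributes at most $2$. The last index $n_s\le i$, if there is one, contributes at most $1$. The earlier indices contribute at most $\sum_s2^{-s}=1$, and the later ones contribute nothing. Hence Lemma 1 applies with $p=1$ and $T=c/4$.

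Denote the folded vectors by $a[i]$ and $h[i]$, and put $u:=-W$. Then
$$\langle a[i],h[i]-u\rangle=c_i/4\in(0,1/2].$$
With $b[i]:=1-c_i/4$, the function $\Theta[i]$ has value $1$ and gradient $a[i]$ at $h[i]$. It therefore generates exactly the folded datum. Its excess over the minimum is $c_i/4$, which exceeds $1/4$ whenever $i=n_s$. ∎

## Appendix III
## Proof of Proposition 1

Keep $R[i]=I$. The record then contains all coordinates of the data, and any vector can be output.

***Proof of Part 1:*** Retain an equation if its regressor is linearly independent of those already retained. Output the minimum-norm solution of the retained equations. At most $M$ equations are retained. After the last one, every regressor lies in the span of the retained ones, so the error on consistent data is zero.

***Proof of Part 2:*** Let $o_1,o_2,\dots$ be dense in $\mathbb R^M$. Choose $\omega_m>0$ with $\sum_m\omega_m=1$ and $\sum_m\omega_m\|o_m\|<\infty$. With $g[n]$ the subgradient received at time $n$, define
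$$K[i]:=\{x:\langle g[n],x-h[n]\rangle\le0\text{ for all }n<i\},$$
$$p_m[i]:=P_{K[i]}o_m,\qquad h[i]:=\sum_m\omega_mp_m[i].$$

A common minimizer $u$ lies in every $K[i]$, so $\|p_m[i]-u\|\le\|o_m-u\|$. The sets are nested. Hence, for $i'\ge i$,
$$\|p_m[i']-p_m[i]\|^2\le\|p_m[i']-o_m\|^2-\|p_m[i]-o_m\|^2 .$$
Each $p_m[i]$ thus converges, and so does $h[i]$ by dominated convergence.

Let $G$ be the Lipschitz constant, and put $\beta_m[i]:=\langle g[i],p_m[i]-h[i]\rangle$. Since $p_m[i+1]\in K[i+1]$, we have $\beta_m[i]\le G\|p_m[i]-p_m[i+1]\|$. Also $\sum_m\omega_m\beta_m[i]=0$. Therefore
$$\sum_m\omega_m|\beta_m[i]|\le2G\sum_m\omega_m\|p_m[i]-p_m[i+1]\|\to0.$$
For every $m$,
$$\Theta[i](h[i])-\Theta[i](u)\le\langle g[i],h[i]-u\rangle\le|\beta_m[i]|+G\|o_m-u\|.$$
Let $i\to\infty$, and then choose $o_m$ arbitrarily close to $u$. ∎

## Appendix IV
## Proof of Theorem 2

***Proof of Part 1:*** Define
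$$\Lambda[i]:=\|\psi[i]-\psi^\star\|^2+2\sum\eta_n\Big(s_n[i]\big(\tau_n-\langle w_n,u\rangle\big)+\big|\tau_n-\langle w_n,u\rangle\big|\Big),$$
where the sum runs over the relays of all agents. Every term is nonnegative. By the choice of $\eta_n$,
$$\Lambda[0]\le\|\psi[0]-\psi^\star\|^2+2N\eta(1+\|u\|).$$

In step 1, the subgradient inequality gives
$$\|h_k'-u\|^2\le\|h_k-u\|^2-\frac{2-\mu_k}{\mu_k}\,\|h_k'-h_k\|^2 .$$
In step 2, a switch from $0$ to $1$ changes $\Lambda$ by
$$-2\eta_n\big(\langle w_n,h_k'\rangle-\tau_n\big)+\eta_n^2\le-\eta_n^2 .$$
A switch from $1$ to $0$ changes it by
$$2\eta_n\big(\langle w_n,h_k'\rangle-\tau_n\big)+\eta_n^2\le-\eta_n^2 .$$
By A3, step 3 does not increase $\Lambda$ in conditional expectation. Consequently,
$$E[\Lambda[i+1]\mid\mathcal F[i]]\le\Lambda[i]-\frac{\epsilon_1}2\Big(\|\psi'[i]-\psi[i]\|^2+\|\psi''[i]-\psi'[i]\|^2\Big).\tag{4}$$
Taking expectations proves part 1.

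***Proof of Part 2:*** The nonnegative supermartingale $\Lambda[i]$ converges almost surely [16], so $\psi[i]$ is almost surely bounded. By A1, so are the subgradients.

Summing (4) shows that both squared increments in (4) have summable expectations. They are therefore almost surely summable. The claim follows from
$$\Theta_k[i](h_k[i])=\|g\|\,\|h_k'[i]-h_k[i]\|/\mu_k[i].$$

***Proof of Part 3:*** Put
$$v[i]:=\big(E\|(I-J)\psi[i]\|^2\big)^{1/2},\qquad \zeta[i]:=\big(E\|\psi''[i]-\psi[i]\|^2\big)^{1/2}.$$
By (4), $\zeta\in\ell^2$. Since $(I-J)P[i]=(I-J)P[i](I-J)$, assumptions A3 and A4 give
$$v[i+1]\le\lambda[i]\,(v[i]+\zeta[i]).$$
Here $\lambda[i]=\sqrt{1-\epsilon}$ at the times in A4, and $\lambda[i]=1$ otherwise. Those times have bounded gaps, so there are $A<\infty$ and $\theta<1$ with
$$v[i]\le A\theta^iv[0]+A\sum_{n<i}\theta^{i-n}\zeta[n].$$
Young's convolution inequality yields $v\in\ell^2$.

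Next, the vector
$$\psi[i+1]-\psi''[i]=(P[i]-I)(I-J)\psi''[i]$$
has root mean square at most $2(v[i]+\zeta[i])$, which is square summable. It follows that, almost surely,
$$(I-J)\psi[i]\to0,\qquad\psi[i+1]-\psi[i]\to0,\qquad\psi'[i]-\psi[i]\to0.\tag{5}$$

Each switch of relay $n$ contributes $\eta_n^2$ to the almost surely finite sum $\sum_i\|\psi''[i]-\psi'[i]\|^2$. Hence, almost surely, every relay switches only finitely often. Fix an outcome with this property for which (5) holds and $\psi[i]$ is bounded.

Let $w$ be a reference of agent $k$, and suppose that $\langle w,h_k[i]\rangle$ does not converge. Then some relay $n$ of that agent has $w_n=w$ and
$$\liminf_i\langle w,h_k[i]\rangle<\tau_n-\rho_n<\tau_n+\rho_n<\limsup_i\langle w,h_k[i]\rangle .$$
This relay is inspected every $2^n$ steps. By (5), it sees values above $\tau_n+\rho_n$ infinitely often and values below $\tau_n-\rho_n$ infinitely often. It therefore switches infinitely often, a contradiction.

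Thus $\langle w,h_k[i]\rangle$ converges. By the first limit in (5), $\langle w,h_1[i]\rangle$ converges for every reference $w$ in the network. The references span $\mathbb R^M$, so all estimates converge to one point $\hat h$. Part 2 and the common local Lipschitz bound then give $\Theta_k[i](\hat h)\to0$. ∎
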